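\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}

\title{Convergence of Iterative Shrinkage-Thresholding for Non-convex
Rank Penalties via Comparison with a Single Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex penalties on singular values are a common substitute for the rank of
a matrix. \citet{chen} proved that the Iterative Shrinkage-Thresholding
Algorithm (ISTA), applied to such a penalty and a smooth semi-algebraic loss,
produces a sequence of finite length that converges to a critical point. That
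proof, like the general theory behind it, rests on the non-smooth
Kurdyka-\L{}ojasiewicz (KL) inequality. We give a shorter proof that uses
neither this inequality nor any subgradient estimate. A chain of three
inequalities bounds every step of ISTA by a constant times a chord of one
bounded semi-algebraic curve, and the chords are summed by counting roots of
polynomials. The only non-elementary tool is the Tarski-Seidenberg theorem. The
argument also covers reweighted penalties and semi-algebraic problems with
several matrices.
\end{abstract}

\section{Introduction}

Matrix completion, image restoration and recommendation all ask for a low-rank
matrix that explains some observations. With a loss $f$ measuring the misfit,
the task is
\[
\min_{X\in\R^{m\times n}}\ f(X)+\lambda\,\mathrm{rank}(X).
\]
This problem is intractable in general, so the rank is replaced by a penalty
$g$ on the singular values. The nuclear norm is the usual convex choice
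\citep{candes}, but it shrinks the large singular values as much as the small
ones. The truncated \citep{hu}, weighted \citep{gu} and reweighted
\citep{zhong} nuclear norms reduce this bias at the price of convexity.

Without convexity, it is not clear that the iterates of an algorithm converge
at all. \citet{chen} proved that those of ISTA do, following the scheme of
\citet{ab}, \citet{abs} and \citet{bst}. In this scheme one shows that each
step decreases the objective, bounds a subgradient by the length of the step,
and studies the limit points. The KL inequality then yields a recursion between
consecutive step lengths, which can be summed. The deep ingredient is the KL
inequality itself, due to \citet{kurdyka} for smooth definable functions and to
\citet{bdl,bdls} in the non-smooth case. The shortest treatment we know is that
of \citet{lt}. They replace subgradients by slopes, prove the inequality on a
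manifold, and reach non-smooth functions by stratification.

A geometric idea underlies this theory. On each level set of the objective,
choose a point where the gradient is nearly smallest. These points form a curve
of finite length, the \emph{talweg}, which controls the length of gradient
trajectories \citep{kurdyka,dk}. \citet{bdlm} characterize the KL inequality
through talwegs and through distances between sublevel sets, and apply the
latter description to the proximal point method. \citet{dd} use a talweg for
sweeping processes. In these works the curve is chosen by the size of a
derivative, and the comparison with it is infinitesimal.

Our observation is that a different choice of curve can be compared with the
iterates directly. On each sublevel set we choose a point where the Moreau
envelope of the objective is \emph{largest}. Every step of ISTA is then at most
a constant times the corresponding chord of this curve. The curve is never
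differentiated, and it need not even be continuous. We owe the idea of an
extremal curve to the works above, and an envelope-type value function appears
in the KL analysis of \citet{bp}. To our knowledge, this choice of curve and
the resulting comparison (\ref{eq:chain}) are new. They give a complete proof
of the main theorem of \citet{chen} in about a page (Appendix~\ref{app:main}).
Sections~\ref{sec:rew} and~\ref{sec:multi} recover the two extensions given in
that paper, and are not needed for the main theorem.

\section{Preliminaries - Convergence for Penalties with Non-descending Weights}
\label{sec:main}

We first fix the terminology and the assumptions, and then state the main
result as Theorem~\ref{thm:1}.

Let $n\le m$, let $\|\cdot\|$ be the Frobenius (Euclidean) norm, and let
$\sigma_1(X)\ge\dots\ge\sigma_n(X)$ be the singular values of
$X\in\R^{m\times n}$. The objective is $F=f+g$, and the penalty of interest is
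\begin{equation}\label{eq:weighted}
g(X)=\sum_{i=1}^n w_i\sigma_i(X),\qquad 0<w_1\le\dots\le w_n .
\end{equation}

\begin{definition}[Critical points]
Let $F(X)$ be finite. We call $V$ a \emph{regular subgradient} of $F$ at $X$,
and write $V\in\hat\partial F(X)$, if
\[
F(Y)\ge F(X)+\langle V,Y-X\rangle+o(\|Y-X\|)\quad\text{as }Y\to X .
\]
The \emph{limiting subdifferential} $\partial F(X)\supseteq\hat\partial F(X)$
consists of the limits of $V_k\in\hat\partial F(X_k)$ with $X_k\to X$ and
$F(X_k)\to F(X)$. The point $X$ is \emph{critical} if $0\in\partial F(X)$.
\end{definition}

\begin{definition}[Semi-algebraicity]
A subset of a Euclidean space is \emph{semi-algebraic} if membership in it is
determined by the signs ($+$, $0$ or $-$) of finitely many real polynomials. A
map is semi-algebraic if its graph, taken over the points where it is finite,
is semi-algebraic.
\end{definition}

\begin{proposition}[Tarski-Seidenberg]\label{prop:ts}
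A set defined from finitely many semi-algebraic conditions by Boolean
connectives and quantifiers over real variables is semi-algebraic.
\end{proposition}

See \citet[Section~2.2]{bcr}. In particular, sums, compositions and partial
infima of semi-algebraic functions are semi-algebraic.

\begin{assumption}\label{as:1}
(i) The loss $f:\R^{m\times n}\to\R$ is semi-algebraic and has an
$L$-Lipschitz gradient.
(ii) The penalty $g:\R^{m\times n}\to(-\infty,+\infty]$ is proper, lower
semi-continuous and semi-algebraic.
\end{assumption}

\begin{lemma}\label{lem:penalty}
The penalty (\ref{eq:weighted}) is continuous, coercive and semi-algebraic.
\end{lemma}
\begin{proof}
Singular values are continuous, and $g(X)\ge w_1\|X\|$. Moreover, $s=\sigma(X)$
if and only if $s_1\ge\dots\ge s_n\ge0$ and the polynomials
$\det(zI-X^\top X)$ and $\prod_i(z-s_i^2)$ in $z$ have the same coefficients.
Hence $\sigma$ is semi-algebraic, and so is $g$.
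\end{proof}

ISTA (Algorithm~\ref{alg:ista}) repeatedly minimizes the model
\begin{equation}\label{eq:model}
Q_t(Y)=f(X_t)+\langle\nabla f(X_t),Y-X_t\rangle
+\frac1{2\mu}\|Y-X_t\|^2+g(Y).
\end{equation}

\begin{algorithm}[t]
\caption{ISTA}\label{alg:ista}
\begin{algorithmic}
\STATE \textbf{Input}: starting point $X_0$, step size $0<\mu<1/L$.
\FOR{$t=0,1,\dots$}
\STATE $M_t=X_t-\mu\nabla f(X_t)$
\STATE choose $X_{t+1}\in\arg\min_Y\{\frac12\|Y-M_t\|^2+\mu g(Y)\}=\arg\min Q_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the penalty (\ref{eq:weighted}), a step is obtained by replacing each
singular value of $M_t$ with $(\sigma_i(M_t)-\mu w_i)_+$. Indeed, by the
inequality of \citet{mirsky},
\begin{equation}\label{eq:mirsky}
\|\sigma(Y)-\sigma(X)\|\le\|Y-X\|,
\end{equation}
the function to be minimized is at least
$\sum_i\min_{s\ge0}\{\frac12(s-\sigma_i(M_t))^2+\mu w_is\}$. The thresholded
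values solve these scalar problems and are non-increasing in $i$, so the
thresholded matrix attains the bound. Our analysis does not use this formula.

\begin{thm}\label{thm:1}
Under Assumption~\ref{as:1}, every bounded sequence $\{X_t\}$ generated by
Algorithm~\ref{alg:ista} satisfies
\[
\sum_{t=0}^\infty\|X_{t+1}-X_t\|<\infty
\]
and converges to a critical point of $F$. Boundedness is automatic if $F$ is
coercive, in particular if $f$ is bounded below and $g$ is given by
(\ref{eq:weighted}).
\end{thm}

Theorem~1 of \citet{chen} is the case in which $g$ is (\ref{eq:weighted}) and
$f$ is also bounded below and coercive. The proof is in
Appendix~\ref{app:main}. All it uses about the algorithm is that, for some
constants $0<a\le b$,
\begin{equation}\label{eq:star}
F(X_{t+1})+a\|X_{t+1}-X_t\|^2\le F(Y)+b\|Y-X_t\|^2
\qquad\text{for all $t$ and all $Y$.}
\end{equation}

\medskip\noindent
\textbf{Remark}: (i) The proof in \citet{chen} also needs
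Proposition~\ref{prop:ts}. We dispense with its other ingredients: the
subdifferential calculus of singular values, the subgradient bound, the
properties of the limit set, the KL inequality and its uniform version, and the
recursion between step lengths. On the other hand, we do not rederive the local
rates in terms of the KL exponent, which \citet{chen} quotes from \citet{ab}
after the theorem.

(ii) If $\ell$ is the length of the sequence, then
$\min_{t<T}\|X_{t+1}-X_t\|\le\ell/T$. Thus the best proximal gradient among the
first $T$ iterations has norm $O(1/T)$.

(iii) The loss need not be coercive. This matters in matrix completion, where
$f$ does not depend on the unobserved entries.

\section{Extending the Guarantee to the Reweighted Penalty}\label{sec:rew}

The reweighted method of \citet{zhong} recomputes the weights at every
iteration. Fix $\varepsilon>0$ and a rational $p\in(0,1)$, and put
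\begin{equation}\label{eq:rew}
g(X)=\sum_{i=1}^n\psi(\sigma_i(X)),\qquad \psi(s)=(s+\varepsilon)^p .
\end{equation}
This penalty is again continuous, coercive and semi-algebraic. Iteration $t$ is
an ISTA step with the non-descending weights $w_i=\psi'(\sigma_i(X_t))$.
Equivalently, it minimizes (\ref{eq:model}) with $g(Y)$ replaced by $u(Y,X_t)$,
where
\[
u(Y,X)=g(X)+\sum_{i=1}^n\psi'(\sigma_i(X))\,\big(\sigma_i(Y)-\sigma_i(X)\big).
\]

\begin{thm}\label{thm:2}
Let $f$ satisfy Assumption~\ref{as:1}(i) and be bounded below, and let $g$ be
given by (\ref{eq:rew}). For $0<\mu<1/L$, the reweighted iterates have finite
length and converge to a critical point of $F=f+g$.
\end{thm}

This contains Theorem~2 of \citet{chen}. As Appendix~\ref{app:rew} shows,
reweighting only changes the constant $b$ in (\ref{eq:star}).

\section{Handling Problems with Multiple Matrices}\label{sec:multi}

Data from several domains lead to a tuple $Z=(X^0,\dots,X^D)$ of matrices and
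an objective
\[
F(Z)=f(Z)+g(Z),\qquad g(Z)=\sum_{d=0}^D g^d(X^d).
\]
The alternating algorithm passes from $Z_t$ to $Z_{t+1}$ by updating the blocks
$d=0,\dots,D$ in turn, each time with the latest values of the other blocks. It
takes an ISTA step if $g^d$ has the form (\ref{eq:weighted}), and a reweighted
step if $g^d$ has the form (\ref{eq:rew}).

For semi-algebraic $f$, our argument applies once (\ref{eq:star}) is checked.
In this setting, however, \citet{chen} takes the KL property as a hypothesis in
place of semi-algebraicity, so we treat that case too.

\begin{definition}[KL function]\label{def:kl}
We call $F$ a \emph{KL function} if the following holds at each $\bar Z$ with
$\partial F(\bar Z)\ne\varnothing$. There are $\rho,\eta>0$ and a continuous
concave $\varphi:[0,\eta)\to\R_+$, with $\varphi(0)=0$ and a continuous
positive derivative on $(0,\eta)$, such that
$\varphi'(F(Y)-F(\bar Z))\,\|V\|\ge1$ whenever $\|Y-\bar Z\|<\rho$,
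$0<F(Y)-F(\bar Z)<\eta$ and $V\in\partial F(Y)$.
\end{definition}

\begin{assumption}\label{as:2}
(i) The loss $f$ is differentiable and bounded below, and each partial gradient
$\nabla_d f$ is $L$-Lipschitz in $X^d$.
(ii) The gradient $\nabla f$ is Lipschitz on bounded sets.
(iii) Each $g^d$ has the form (\ref{eq:weighted}) or (\ref{eq:rew}).
(iv) $F$ is semi-algebraic or a KL function.
\end{assumption}

\begin{thm}\label{thm:3}
Under Assumption~\ref{as:2} and for $0<\mu<1/L$, the alternating iterates
$\{Z_t\}$ have finite length and converge to a critical point of $F$.
\end{thm}

This contains Theorem~3 of \citet{chen} and its reweighted corollary. The proof
is in Appendix~\ref{app:multi}.

\section{Conclusion}

We have derived the convergence of ISTA for non-convex rank penalties from the
single inequality (\ref{eq:star}). It ties the steps of the algorithm to the
chords of a bounded semi-algebraic curve, and these chords have a finite sum.
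The argument involves only function values and distances, so it applies to any
method that satisfies (\ref{eq:star}) for a lower semi-continuous
semi-algebraic objective and has bounded iterates.

\appendix

\section{Proof of Theorem~\ref{thm:1}}\label{app:main}

The first lemma is the classical fact that a bounded semi-algebraic function of
one variable has bounded variation. We prove it by counting level crossings, as
in Banach's indicatrix formula.

\begin{lemma}[Bounded variation]\label{lem:bv}
Let $I\subseteq\R$ and let $h:I\to[-R,R]$ be semi-algebraic. Then
$\sum_t|h(r_{t+1})-h(r_t)|<\infty$ for every monotone sequence $\{r_t\}$ in $I$.
\end{lemma}
\begin{proof}
Let $\chi(r,y)$ be the indicator of the semi-algebraic set
$\{(r,y):r\in I,\ y<h(r)\}$. It is determined by the signs of finitely many
polynomials $P_j(r,y)$, whose degrees sum to $N$, say. Fix $y$. Those
$P_j(\cdot,y)$ that do not vanish identically have at most $N$ roots in total.
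So $\R$ splits into at most $2N+1$ points and open intervals, on each of which
$\chi(\cdot,y)$ is constant. A monotone sequence changes piece at most $2N$
times. Therefore
\[
\sum_t|h(r_{t+1})-h(r_t)|
=\int_{-R}^{R}\sum_t|\chi(r_{t+1},y)-\chi(r_t,y)|\,dy\le4NR.\qedhere
\]
\end{proof}

\begin{lemma}[Comparison with a curve]\label{lem:curve}
Let $F$ be a proper, lower semi-continuous, semi-algebraic function on a
Euclidean space. Every bounded sequence satisfying (\ref{eq:star}) has finite
length and converges to a critical point of $F$.
\end{lemma}
\begin{proof}
Put $r_t=F(X_t)$. By (\ref{eq:star}), $r_t$ is finite for $t\ge1$, so after
dropping $X_0$ we may assume that all $r_t$ are finite. Taking $Y=X_t$ shows
that $\{r_t\}$ is non-increasing. Let $B$ be a closed ball containing the
sequence, and define the Moreau envelope and the sublevel sets
\[
e(X)=\inf_{Y\in B}\big\{F(Y)+b\|Y-X\|^2\big\},\qquad
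S_r=\{X\in B:F(X)\le r\}.
\]
Since $F$ is lower semi-continuous, $e$ is finite and each $S_r$ is compact. As
an infimum of continuous functions, $e$ is upper semi-continuous. So whenever
$S_r\neq\varnothing$, the \emph{maximizers} of $e$ on $S_r$ form a non-empty
compact set. Let $\gamma(r)$ be its lexicographically smallest point. The map
$\gamma$ takes values in $B$, and it is semi-algebraic by
Proposition~\ref{prop:ts}. Now
\begin{equation}\label{eq:chain}
r_{t+1}+a\|X_{t+1}-X_t\|^2\ \le\ e(X_t)\ \le\ e(\gamma(r_t))\ \le\
r_{t+1}+b\|\gamma(r_{t+1})-\gamma(r_t)\|^2 .
\end{equation}
The first inequality is (\ref{eq:star}). The second holds because
$X_t\in S_{r_t}$. The third comes from taking
$Y=\gamma(r_{t+1})\in S_{r_{t+1}}$ in the definition of $e$. Cancelling
$r_{t+1}$ and applying Lemma~\ref{lem:bv} to each coordinate of $\gamma$, we get
\[
\sum_t\|X_{t+1}-X_t\|\le\sqrt{b/a}\,\sum_t\|\gamma(r_{t+1})-\gamma(r_t)\|<\infty .
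\]
Hence $X_t$ converges to some $X_*$. Letting $t\to\infty$ in (\ref{eq:star})
and using lower semi-continuity gives $F(X_*)\le F(Y)+b\|Y-X_*\|^2$ for all
$Y$. Thus $0\in\hat\partial F(X_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Since $\nabla f$ is $L$-Lipschitz, $f(Y)$ differs from its linearization at
$X_t$ by at most $\frac L2\|Y-X_t\|^2$. With $a=\frac12(\mu^{-1}-L)>0$ and
$b=\frac12(\mu^{-1}+L)$, this gives the familiar two-sided estimate
\citep[cf.][]{nesterov,dil}
\begin{equation}\label{eq:sandwich}
F(Y)+a\|Y-X_t\|^2\le Q_t(Y)\le F(Y)+b\|Y-X_t\|^2 .
\end{equation}
As $Q_t(X_{t+1})\le Q_t(Y)$, inequality (\ref{eq:star}) holds, and
Lemma~\ref{lem:curve} applies. Finally, $F(X_t)\le F(X_1)<\infty$ for $t\ge1$
by (\ref{eq:star}), so the sequence is bounded if $F$ is coercive. By
Lemma~\ref{lem:penalty}, this is so when $f$ is bounded below and $g$ is
(\ref{eq:weighted}).
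\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:rew}

\begin{proof}
On $[0,\infty)$ we have $-2c\le\psi''\le0$, where
$c=\frac12p(1-p)\varepsilon^{p-2}$. Taylor's formula and (\ref{eq:mirsky}) give
\begin{equation}\label{eq:u}
g(Y)\le u(Y,X)\le g(Y)+c\|Y-X\|^2 .
\end{equation}
So the reweighted model satisfies (\ref{eq:sandwich}) with $b+c$ in place of
$b$, and (\ref{eq:star}) follows. The values $F(X_t)$ do not increase and $F$
is coercive, so the sequence is bounded. Apply Lemma~\ref{lem:curve}.
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}\label{app:multi}

Under Assumption~\ref{as:2}, $F$ is continuous and coercive.

\begin{lemma}[One sweep]\label{lem:sweep}
The sequence $\{Z_t\}$ is bounded and satisfies (\ref{eq:star}) for some
$0<a\le b$.
\end{lemma}
\begin{proof}
The penalty used in each block update satisfies (\ref{eq:u}) with a common
$c\ge0$; for a block of the form (\ref{eq:weighted}), take $u(Y,X)=g^d(Y)$. Let
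$G_t$ be the tuple of partial gradients used in sweep $t$, and put
$\delta_t=\|Z_{t+1}-Z_t\|$ and $a=\frac14(\mu^{-1}-L)$. Summing over the blocks
the smoothness estimates, and then the minimizing properties of the updates, we
obtain for every $Y$
\begin{align*}
f(Z_{t+1})&\le f(Z_t)+\langle G_t,Z_{t+1}-Z_t\rangle+\tfrac L2\delta_t^2,\\
\langle G_t,Z_{t+1}-Z_t\rangle+\tfrac1{2\mu}\delta_t^2+g(Z_{t+1})
&\le\langle G_t,Y-Z_t\rangle+\big(\tfrac1{2\mu}+c\big)\|Y-Z_t\|^2+g(Y).
\end{align*}
Adding these gives
\begin{equation}\label{eq:sweep}
F(Z_{t+1})+2a\delta_t^2\le f(Z_t)+\langle G_t,Y-Z_t\rangle
+\big(\tfrac1{2\mu}+c\big)\|Y-Z_t\|^2+g(Y).
\end{equation}
The choice $Y=Z_t$ yields $F(Z_{t+1})+2a\delta_t^2\le F(Z_t)$. So the iterates
stay in the compact set $K=\{F\le F(Z_0)\}$, and (\ref{eq:star}) holds for
$Y\notin K$.

Let $M$ be a Lipschitz constant of $\nabla f$ on a ball containing $K$ and all
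intermediate points of the sweeps. Such a ball exists, since the blocks of
these points are blocks of iterates. Then
$\|G_t-\nabla f(Z_t)\|\le M\sqrt D\,\delta_t$. For $Y\in K$, the right side of
(\ref{eq:sweep}) is therefore at most
\[
F(Y)+\big(\tfrac1{2\mu}+c+\tfrac M2\big)\|Y-Z_t\|^2
+M\sqrt D\,\delta_t\|Y-Z_t\| .
\]
The last term is at most $a\delta_t^2+\frac{M^2D}{4a}\|Y-Z_t\|^2$. This proves
(\ref{eq:star}) with $b=\frac1{2\mu}+c+\frac M2+\frac{M^2D}{4a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
If $F$ is semi-algebraic, combine Lemmas~\ref{lem:sweep} and~\ref{lem:curve}.

Suppose instead that $F$ is a KL function. Following the idea of \citet{bdlm},
we turn this hypothesis into a bound on the distance to the next sublevel set.
Let $\bar Z$ be a limit point, and normalize $F(\bar Z)=0$, so that
$r_t=F(Z_t)$ decreases to $0$. Passing to the limit in (\ref{eq:star}) along a
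subsequence gives $0\le F(Y)+b\|Y-\bar Z\|^2$ for all $Y$, so $\bar Z$ is
critical. Take $\rho,\eta,\varphi$ from Definition~\ref{def:kl}. Put
$\kappa=3\sqrt{b/a}\ge3$ and, once $r_t<\eta$, put
$\Delta_t=\varphi(r_t)-\varphi(r_{t+1})$. We claim that
\begin{equation}\label{eq:claim}
\|Z_t-\bar Z\|+\kappa\varphi(r_t)<\rho
\quad\Longrightarrow\quad\|Z_{t+1}-Z_t\|\le\kappa\Delta_t .
\end{equation}
The premise holds for some $t$, and the conclusion carries it from $t$ to
$t+1$. Since $\sum_t\Delta_t$ telescopes, the claim gives finite length, and
hence convergence to $\bar Z$.

By (\ref{eq:star}), to prove (\ref{eq:claim}) it suffices to find $Y$ with
$F(Y)\le r_{t+1}$ and $\|Y-Z_t\|\le3\Delta_t$. If $\Delta_t=0$, take $Y=Z_t$.
Otherwise, let $Y$ minimize
\[
H(W)=\varphi\big(\max\{F(W),r_{t+1}\}\big)+\frac{\|W-Z_t\|^2}{9\Delta_t}
\]
on the open set $\{F<\eta\}$. A minimizer exists because $H>H(Z_t)$ outside the
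compact set $\{F\le r_t\}$. From $H(Y)\le H(Z_t)$ we get
$\|Y-Z_t\|\le3\Delta_t$, and so $\|Y-\bar Z\|<\rho$. Suppose that
$F(Y)>r_{t+1}$. Then $V=2(Z_t-Y)/(9\Delta_t)$ is a regular subgradient of
$\varphi\circ F$ at $Y$. Composing with the increasing differentiable function
$\varphi^{-1}$ shows that $V/\varphi'(F(Y))\in\hat\partial F(Y)$.
Definition~\ref{def:kl} now gives $\|V\|\ge1$, whereas $\|V\|\le2/3$. Hence
$F(Y)\le r_{t+1}$, as required.
\end{proof}

\end{document}
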